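\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ep{\mathbb{E}_{\rm prior}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\Ind{\mathbf{1}}
\def\hZ{\hat Z}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\poi{\mathrm{Poiss}}

\title{Lower Bounds for Poisson Tree Particle Filters:\\
       The Cost of Branching Only at Jump Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Poisson tree particle filter of C\k{a}ka\l{}a, Miasojedow and Niemiro, a particle receives its whole
lifetime at birth and branches only when it jumps. We determine how much can be gained by tuning the
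branching intensities. For any model with a positive and integrable likelihood, we show that one control
problem characterises the best $L^1$ accuracy of the estimated norming constant at a given expected number
of particles. We apply this to irreducible finite-state Markov jump processes with bounded log-likelihood
per unit of time. For stationary observations satisfying a mixing condition, the optimal cost on a time
horizon $\tau$ is of order $\tau^{\max(2,\alpha)}$, with logarithmic factors at $\alpha=2$. The exponent
$\alpha$ compares the prior and posterior tails of the holding times. It equals $1$ if the data come from
the model, but otherwise it can be arbitrarily large, even with two states. The Gibbs sampler started from
the prior also needs $\tau^{\alpha}$ particles, up to logarithmic factors, even with ancestor sampling on
strips fixed in advance. Virtual jumps added at $\theta$ times the rate of the real ones restore the
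quadratic cost of the filter in all these models if and only if $\theta\geq1$. The lower bounds hold for all
adaptive choices of intensities. The choices which match them for the filter use knowledge of the model.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Particle MCMC methods \citep{ADH} rely on the ability of a particle filter to estimate the norming constant
of a state space model. In discrete time the price is well understood. Under mixing assumptions, a number of
particles proportional to the time horizon $\tau$ controls the relative error \citep{CDG,BDD} and makes the
particle Gibbs sampler mix rapidly \citep{LDM,ALV}. The total cost is of order $\tau^2$.

\citet{CMN} proposed a filter which needs no discretisation of time. Their Poisson Tree Particle Filter
(PTPF) draws each sojourn of a piece-wise deterministic process from the prior. At the end of the sojourn the
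particle is replaced by a Poisson number of children. On this filter they built a Metropolis--Hastings
algorithm (PTMH), a Gibbs sampler (PTGS) and a version with ancestor sampling (PTGAS-ct). The Poisson
intensities in PTPF may be arbitrary functions of the history, which leaves much room for improvement. The
same authors report that PTGS tends to stick at paths with few jumps, and mention virtual jumps as a possible
remedy. They give no bound on the cost in continuous time.

In this paper we optimise over \emph{all} rules for choosing the intensities. The results are the following.
\begin{itemize}
\item For any model with a positive and integrable likelihood, the best accuracy at a given budget is the
value of a control problem, up to an arbitrarily small additive error and a corresponding model-free factor
in the budget (Theorem~\ref{th:Dual}).
\item Let $D$ be the sum, over the sojourns of a typical posterior path, of the inverse square roots of their
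prior survival probabilities. Every rule needs of the order of $D^2/\log D$ particles. For irreducible
finite-state Markov jump processes with bounded log-likelihood per unit of time, order $D^2$ is enough,
whatever the data (Theorem~\ref{th:D}).
\item For such processes and stationary mixing data there is a phase transition. The optimal cost is of order
$\tau^2$ if $\alpha<2$ and $\tau^\alpha$ if $\alpha>2$ (Theorem~\ref{th:Alpha}). In a two-state example with a
wrongly specified jump rate, $\alpha>5.8$. The ordinary filter on a time grid costs $O(\tau^2)$ in the same
example.
\item For such processes, one virtual jump per real jump is enough to restore the cost $\tau^2$ for all data,
and no smaller proportion works for all models (Theorem~\ref{th:Virtual}). Iterating the Gibbs sampler from a
prior draw does not avoid the exponent $\alpha$, nor does ancestor sampling on strips fixed in advance
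(Theorem~\ref{th:Gibbs}).
\end{itemize}
The upper bounds use rules computed from the model. They show that the lower bounds are sharp, and we do not
propose them as practical algorithms.

Drawing sojourns from the prior goes back to the variable rate particle filter \citep{GV}. Its weaknesses
motivated the samplers with additional moves of \citet{WJG} and \citet{FJS}, but we know of no earlier
determination of the cost. Virtual jumps were used for MCMC by \citet{RT} and within particle Gibbs by
\citet{MN}. The theory of splitting, from \citet{KH} to \citet{ACSWZ}, allocates particles so as to minimise a
variance. This would give the wrong answer here, because the variance can be exponential in $\tau$ while the
cost is polynomial (Remark~\ref{rem:Var}). For one step of importance sampling, \citet{CD} used truncation to
find the sample size needed for $L^1$ accuracy. Theorem~\ref{th:Dual} is a counterpart of their result for
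adaptively grown trees. \citet{Gol} give upper bounds for SMC which tolerate heavy tails, and a worst-case
lower bound for filters without look-ahead. Our lower bounds apply to each given model and allow the rule to
know all the data. The change of measure in our proof is of the kind used for disordered pinning models by
\citet{DGLT}. Matching it with an estimator built from the least favourable perturbation is an idea familiar
from \citet{DL}.

Section~\ref{sec:Model} describes the models and the algorithms. Section~\ref{sec:Dual} characterises the best
Poisson tree. Section~\ref{sec:Sojourn} computes its cost for jump processes. Section~\ref{sec:Variants} deals
with virtual jumps and ancestor sampling, and Section~\ref{sec:Ex} with a two-state example. The proofs which
concern Markov jump processes are in the Appendix.

\section{Semi-Markov Models and Poisson Trees}\label{sec:Model}

We use the setting of \citet{CMN} on the time interval $[0,\tau]$. The hidden process $\Xi$ is determined by
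its skeleton $a_k=(X_k,T_k)$, $k=1,\ldots,M$, where $T_k$ is the $k$th jump time, $X_k=\Xi(T_k-)$ and
$M=\min\{k:T_k>\tau\}$. Under the prior, the skeleton is a Markov chain with kernel $K$, started from a
fictitious point $a_0=(x_0,0)$. We write $K_af=\int K(a,\d b)f(b)$. A point $(x,t)$ is \emph{terminal} if
$t>\tau$. The piece of the path on $[T_{k-1},T_k[$ is the $k$th \emph{sojourn}, and its likelihood is
$\ell(a_{k-1},a_k)$. Put
\[
 L_k=\prod_{j=1}^k\ell(a_{j-1},a_j),\qquad h(a)=\Ep[L_M\mid\text{the skeleton starts from }a],
\]
with $h=1$ at terminal points. Throughout the paper we assume that $\ell>0$ and that, from every starting
point $a$, we have $M<\infty$ almost surely and $h(a)<\infty$. The norming constant is $z=h(a_0)$. The
posterior $\pi$ satisfies
\begin{equation}\label{eq:Post}
 z\,\Ex_\pi[F(a_{0:k});M\geq k]=\Ep[L_kh(a_k)F(a_{0:k});M\geq k].
\end{equation}
Thus under $\pi$ the skeleton is Markov with kernel $r(a,b)K(a,\d b)$, where $r(a,b)=\ell(a,b)h(b)/h(a)$.

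In the following description of PTPF, superscripts denote nodes of the tree. The Poisson mean $\mu^i$ is the
product $\Lambda_iW_i$ of \citet{CMN}, and $\hZ$ is their estimator.

\begin{center}
 Algorithm PTPF with a general rule
\end{center}\nobreak
\hrule\nobreak
\begin{tabbing}
\qquad\=\qquad\=\kill
Create an active root $0$ with $a^0:=a_0$ and $L^0:=c^0:=1$\\
\textbf{while} there is an active node \textbf{do}\\
\> Choose an active node $i$ and a number $\mu^i>0$ \quad \{ the rule \}\\
\> Create $\poi(\mu^i)$ children of $i$ and make $i$ inactive\\
\> \textbf{for} every child $j$ \textbf{do}\\
\>\> Sample $a^j\sim K(a^i,\cdot)$; \ $L^j:=L^i\ell(a^i,a^j)$; \ $c^j:=c^i\mu^i$\\
\>\> Make $j$ active unless $a^j$ is terminal\\
Output $\hZ:=\sum_{j\text{ terminal}}L^j/c^j$
\end{tabbing}
\hrule\medskip

The \emph{rule} may use the model, all the data, everything generated so far and independent randomness. It is
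\emph{perfectly parallel} if $\mu^i$ depends only on the ancestral path of $i$. The \emph{cost} of a rule is
the expected number of draws from $K$, which equals $\Ex\sum_i\mu^i$. We consider only rules of finite cost,
so the tree is almost surely finite.

\begin{lem}\label{lem:Many}
Write $F^i$ for the value of a function $F\geq0$ at the ancestral path of node $i$. Then
\[
 \Ex\sum_{i\text{ in generation }k}F^i/c^i=\Ep[F(a_{0:k});M\geq k].
\]
Suppose instead that the children of each node $i$ form a Poisson process with intensity
$\mu^i(1-u(a^i,b))K(a^i,\d b)$, where $0\leq u\leq1$, and that the run may be stopped early. Then the left-hand
side is at most $\Ep[F(a_{0:k})\prod_{j\leq k}(1-u(a_{j-1},a_j));M\geq k]$.
\end{lem}
\begin{proof}
When $i$ is propagated, the conditional mean of $\sum_jF^j/c^j$ over its children is $1/c^i$ times the integral
of $F$ in its last argument with respect to $K(a^i,\cdot)$, or to $(1-u)K(a^i,\cdot)$ in the second case. Sum
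over the steps of the algorithm and use induction on $k$. Each non-terminal node is propagated exactly once in
the first case and at most once in the second.
\end{proof}

In particular $\Ex\hZ=z$. Our object of study is
\[
 A(B)=\sup\big\{\Ex\min(1,\hZ/z):\text{ rules of cost at most }B\big\}.
\]

\begin{rem}[Meaning of $A$]
Fix a rule and let $p=\Ex\min(1,\hZ/z)$. Unbiasedness gives $\Ex|\hZ/z-1|=2(1-p)$. The acceptance probability
of PTMH in equilibrium is $\int_0^\infty\Pr(\hZ>wz)^2\d w$. It is at least $p^2$ by the Jensen inequality on
$[0,1]$, and at most $p+\Pr(\hZ>z)\leq2p$. Thus $A(B)\to0$ means that under every rule of cost at most $B$,
the ratio $\hZ/z$ tends to $0$ in probability and the acceptance rate of PTMH vanishes. If $A(B)\to1$, then
both tend to $1$ under some rule.
\end{rem}

\section{The Best Possible Poisson Tree}\label{sec:Dual}

Let $\U_B$ be the set of measurable functions $u(a,b)\in[0,1]$ such that
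\[
 K_a\big[u(a,\cdot)^2\big]\leq1/B\quad\text{for every non-terminal }a.
\]
Write $u_k=u(a_{k-1},a_k)$ and define
\[
 \Psi(B)=\inf_{u\in\U_B}\Ex_\pi\prod_{k=1}^M(1-u_k).
\]
One can think of an adversary who deletes each child with probability $u$. The constraint makes the deletions
hard to detect in a tree with much fewer than $B$ nodes, and $\Psi(B)$ is the fraction of the posterior mass
that the adversary cannot remove.

\begin{thm}\label{th:Dual}
For every model of Section~\ref{sec:Model} and all $B,\eps>0$,
\[
 \Psi(\eps B)-\tfrac12\eps^{1/2}\;\leq\;A(B)\;\leq\;\Psi(B/\eps)+2\eps^{1/3}.
\]
The first inequality is achieved by a perfectly parallel rule.
\end{thm}

\begin{proof}[Proof of the second inequality]
Fix a rule of cost at most $B$ and $u\in\U_{B/\eps}$. Abort the run, and output $0$, just before any step that
would take $\sum_i\mu^i$ above $B\eps^{-1/3}$. By the Markov inequality this happens with probability at most
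$\eps^{1/3}$. Let $\hZ^\circ$ be the output of the modified run and $\psi$ the law of this run. Let $\psi'$ be
its law when the children are thinned by $1-u$, as in Lemma~\ref{lem:Many}. Under both laws the run is almost
surely finite.

The relative entropy of a thinned propagation step with respect to the original one is
\[
 \mu^iK_{a^i}\big[(1-u)\log(1-u)+u\big]\leq\mu^iK_{a^i}[u^2]\leq\mu^i\eps/B.
\]
By the chain rule, the relative entropy of $\psi'$ with respect to $\psi$ is at most $\eps^{2/3}$. By the
Pinsker inequality their total variation distance is at most $\eps^{1/3}$. Therefore, using
Lemma~\ref{lem:Many},
\[
 \Ex\min(1,\hZ/z)\leq2\eps^{1/3}+\Ex_{\psi'}\hZ^\circ/z\leq2\eps^{1/3}+\Ex_\pi\prod_{k=1}^M(1-u_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the first inequality]
For any $B,\lambda>0$ we construct a perfectly parallel rule of cost at most $\lambda B$ with
$\Ex\min(1,\hZ/z)\geq\Psi(B)-1/(2\sqrt\lambda)$. The claim follows on replacing $(B,\lambda)$ by
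$(\eps B,1/\eps)$. We may assume that $\Psi(B)>0$.

\emph{One step of the adversary.} For $f\geq0$ with $K_af<\infty$, let
\[
 \Phi_a(f)=\inf\{K_a[f(1-u)]:0\leq u\leq1,\ K_a[u^2]\leq1/B\}.
\]
Put $\gamma=\inf\{s>0:K_a[\min(1,f/s)^2]\leq1/B\}$. If $\gamma>0$, let $u=\min(1,f/\gamma)$, so that
$K_a[u^2]=1/B$. If $\gamma=0$, let $u=\Ind(f>0)$, so that $K_a[u^2]\leq1/B$. In both cases $u$ maximises
$fu-\gamma u^2/2$ pointwise over $[0,1]$, and hence attains the infimum. Since $\gamma u\leq f$, with equality
wherever $u<1$, we have
\begin{equation}\label{eq:Slack}
 \gamma\leq B\,K_a[fu],\qquad f(1-u)\leq\gamma u.
\end{equation}

\emph{A fixed point.} Let $g_0$ be the indicator of the terminal points. Put $g_{n+1}=1$ at terminal points and
$g_{n+1}(a)=\Phi_a(\ell(a,\cdot)g_n)$ elsewhere. These functions are measurable by the explicit formulae above.
If $f\leq f'$ then $0\leq\Phi_a(f')-\Phi_a(f)\leq K_a[f'-f]$. Hence $g_n$ increases to a function $g\leq h$
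which satisfies $g(a)=\Phi_a(\ell(a,\cdot)g)$ at non-terminal points. From now on, $\gamma(a)$ and
$u(a,\cdot)$ correspond to $f=\ell(a,\cdot)g$. In particular $u\in\U_B$.

Let $\tilde L_k=L_k\prod_{j\leq k}(1-u_j)$. Iterating the fixed point equation gives
\[
 g(a_0)=\Ep[\tilde L_M;M\leq n]+\Ep[\tilde L_ng(a_n);M>n].
\]
The last term is at most $z\pi(M>n)$, which tends to $0$. Thus
\[
 p:=g(a_0)/z=\Ex_\pi\prod_{k=1}^M(1-u_k)\geq\Psi(B).
\]
Define
\[
 R=\sum_{k\geq1}\Ep\big[\tilde L_{k-1}\,\ell(a_{k-1},a_k)g(a_k)u_k;\,M\geq k\big].
\]
From $g\leq h$ and \eqref{eq:Post} we obtain a telescoping sum:
\begin{equation}\label{eq:R}
 R\leq z\,\Ex_\pi\sum_{k=1}^Mu_k\prod_{j<k}(1-u_j)=z(1-p).
\end{equation}
This one quantity will bound both the cost and the error.

\emph{The rule.} Put $c_0=1$ and
\[
 c_k=c_k(a_{0:k-1})=\lambda\tilde L_{k-1}\gamma(a_{k-1})/z+\lambda Bp\,2^{-k},\qquad k\geq1.
\]
A node with ancestral path $a_{0:k-1}$ is given the mean $\mu=c_k/c_{k-1}>0$, so its children have $c^j=c_k$.
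By Lemma~\ref{lem:Many}, the first part of \eqref{eq:Slack} and \eqref{eq:R}, the cost is
\[
 \sum_{k\geq1}\Ep[c_k;M\geq k]\leq\lambda BR/z+\lambda Bp\leq\lambda B.
\]

\emph{The error.} The order of propagation is irrelevant for this rule, so we proceed by generations. Give a
node of generation $k$ the value $\tilde L_kg(a_k)/c_k$. Let $V_k$ be the total value of generation $k$ and of
the terminal nodes of earlier generations. By the fixed point equation, $V_k$ is a martingale with $V_0=pz$.
It is eventually equal to some $V_\infty\leq\hZ$. The second part of \eqref{eq:Slack} gives
$\tilde L_kg(a_k)\leq zc_ku_k/\lambda$. The formula for the variance of a compound Poisson sum and
Lemma~\ref{lem:Many} now yield
\[
 \sum_{k\geq1}\Ex(V_k-V_{k-1})^2=\sum_{k\geq1}\Ep\Big[\frac{(\tilde L_kg(a_k))^2}{c_k};M\geq k\Big]
 \leq\frac{zR}{\lambda}\leq\frac{z^2}{\lambda}.
\]
Consequently $V_\infty/z$ has mean $p$ and variance at most $1/\lambda$, and
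\[
 \Ex\min(1,\hZ/z)\geq\Ex\min(p,V_\infty/z)=p-\tfrac12\Ex|V_\infty/z-p|\geq p-\frac1{2\sqrt\lambda}.\qedhere
\]
\end{proof}

For a family of models indexed by $\tau\to\infty$, we say that \emph{the optimal cost is at least of order}
$b_\tau$ if $A(B_\tau)\to0$ whenever $B_\tau/b_\tau\to0$. It is \emph{at most of order} $b_\tau$ if
$A(B_\tau)\to1$ whenever $B_\tau/b_\tau\to\infty$, and \emph{of order} $b_\tau$ if both conditions hold. For
random data, the limits are in probability. By Theorem~\ref{th:Dual}, we may replace $A$ by $\Psi$ in these
definitions.

\section{The Cost of Long Sojourns}\label{sec:Sojourn}

\subsection{Arbitrary observations}

For a transition from $a$ to $b=(y,t')$, let
\[
 H(a,b)=-\log\Pr_{\rm prior}\big(T_k\geq t'\wedge\tau\mid a_{k-1}=a,\ X_k=y\big).
\]
This is the residual of \citet{CS}, censored at $\tau$. It satisfies
\begin{equation}\label{eq:Exp}
 K_a[\Ind(H\geq\eta)]\leq\e^{-\eta},\qquad\eta\geq0.
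\end{equation}
Write $H_k=H(a_{k-1},a_k)$ and
\[
 D=\sum_{k=1}^M\e^{H_k/2}.
\]

Our upper bounds on the cost need the following assumption.
\begin{description}
\item[(J)] The prior is a Markov jump process on a finite set:
\[
 K((x,t);y,\d t')=P(x,y)\,q_y\e^{-q_y(t'-t)}\d t',\qquad t'>t,
\]
where all $q_y>0$, the matrix $P$ is irreducible and $P(x_0,\cdot)$ denotes the initial law. The likelihoods
$\ell(\xi_{[s,t[})$ of pieces of a path are multiplicative over adjacent intervals, and
$|\log\ell(\xi_{[s,t[})|\leq c_\ell$ whenever $t-s\leq1$.
\end{description}
We allow $P(x,x)>0$. A jump from $x$ to $x$ is \emph{virtual}: it ends a sojourn but does not affect the
likelihood. When $\tau$ varies, the prior and $c_\ell$ stay fixed.

\begin{thm}\label{th:D}
Let $B>0$ and $d\geq1$.
\begin{enumerate}
\item[(a)] For every model of Section~\ref{sec:Model},
\[
 A(B)\leq\pi(D<d)+4\left(\frac{B(1+2\log d)}{d^2}\right)^{1/4}.
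\]
\item[(b)] Under (J), with a constant $C$ depending only on the prior and on $c_\ell$,
\[
 A(B)\geq\pi(D\leq d)-C\left(\frac{d^2}{B}\right)^{1/4}.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $f=\min(\e^{H/2},d)$. By \eqref{eq:Exp}, $K_a[f^2]\leq1+2\log d$. Put $\beta=B(1+2\log d)/d^2$ and
$\eps=\beta^{3/4}$. Then $u=\min(1,\beta^{-1/8}f/d)$ belongs to $\U_{B/\eps}$. On the event $D\geq d$, the values
of $f$ along the path add up to at least $d$, so $\prod_k(1-u_k)\leq\exp(-\beta^{-1/8})\leq2\beta^{1/4}$. Apply
Theorem~\ref{th:Dual}.
\end{proof}

Part (b) is proved in the Appendix. Thus, under (J), the optimal cost lies between $D^2/\log D$ and $D^2$ for
a typical posterior value of $D$. Both ends of this range occur in Section~\ref{sec:Ex}.

\subsection{Stationary observations}

Now let $\tau$ be an integer and assume the following in addition to (J).
\begin{description}
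\item[(O)] The likelihood of a path is $\prod_{n=0}^{\tau-1}\ell(Y_n|\xi(n))$. The observations
$Y_0,Y_1,\ldots$ form a stationary sequence, and for some constant $\Gamma$,
\[
 \Gamma^{-1}\Pr(E)\Pr(E')\leq\Pr(E\cap E')\leq\Gamma\,\Pr(E)\Pr(E')
\]
for all $n$, $E\in\sigma(Y_i:i<n)$ and $E'\in\sigma(Y_i:i\geq n)$.
\end{description}
The mixing condition holds for constant sequences, for i.i.d.\ sequences, and for the output of any stationary
finite-state hidden Markov model with positive transition matrix. The data need not come from the model used
by the filter.

Let $\pi^{x,n}$ be the posterior for the horizon $n$ and the initial state $x$. Define
\begin{equation}\label{eq:Alpha}
 \kappa_x=-\lim_{n\to\infty}\frac1n\log\Ex\,\pi^{x,n}\big(\text{no jump in }]0,n]\big),\qquad
 \alpha=\max_x\frac{q_x}{\kappa_x}.
\end{equation}
The limits exist and are positive and finite, by Lemma~\ref{lem:Tail} in the Appendix. Holding times in $x$
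have tails with exponential rate $q_x$ under the prior, and $\kappa_x$ under the posterior averaged over the
data.

\begin{thm}\label{th:Alpha}
Under (J) and (O), the optimal cost is
\begin{enumerate}
\item[(a)] of order $\tau^2$ if $\alpha<2$;
\item[(b)] of order $\tau^\alpha$ if $\alpha>2$;
\item[(c)] at least of order $\tau^2\log\tau$ and at most of order $\tau^2\log^2\tau$ if $\alpha=2$. In this
case, for a constant (non-random) sequence of observations, it is of order $\tau^2\log\tau$.
\end{enumerate}
If the observations are generated by the model itself, started in equilibrium, then $\alpha=1$.
\end{thm}

The proof is in the Appendix. The reason for (b) is easy to state. The longest sojourn of a posterior path in
$x$ lasts about $(\log\tau)/\kappa_x$. One draw from the prior lasts that long with probability about
$\tau^{-q_x/\kappa_x}$, and a particle cannot be split halfway through its life.

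\section{Virtual Jumps and Ancestor Sampling}\label{sec:Variants}

\subsection{How many virtual jumps are needed}

Fix $\theta>0$ and add virtual jumps at rate $\theta q_x$ in state $x$. That is, replace $q_x$ by
$(1+\theta)q_x$ and $P$ by $(P+\theta I)/(1+\theta)$, keeping the initial law. This changes neither $z$ nor
the posterior of $\Xi$, but it gives the particles more occasions to branch.

\begin{thm}\label{th:Virtual}
Assume (J) and add virtual jumps as above.
\begin{enumerate}
\item[(a)] If $\theta\geq1$, the optimal cost is of order $\tau^2$, whatever the data.
\item[(b)] If $\theta<1$, it is at most of order $\tau^{1+1/\theta}$, whatever the data. For every
$\zeta\in\,]2,1+1/\theta[$ there is a two-state model satisfying (J) and (O) for which it is of order
$\tau^\zeta$.
\end{enumerate}
\end{thm}

Thus the worst-case exponent is $\max(2,1+1/\theta)$, and doubling the jump rate is exactly what is needed.
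The proof is in the Appendix.

\subsection{Particle MCMC}

The next result concerns the sampled path, and it does not use the Poisson form of resampling. By a
\emph{sojourn sampler} we mean any algorithm which draws from $K(a,\cdot)$ at adaptively chosen points $a$ and
outputs a path made of the sojourns so obtained. Examples are PTPF, the variable rate particle filter with
prior proposals, and any number of steps of PTMH or PTGS started from a prior draw or from the output of PTPF.
The cost is the expected total number of draws, given the data.

PTGAS-ct can also alter a sojourn. It uses synchronisation times, including $0$ and $\tau$, which cut
$[0,\tau[$ into half-open strips. It may give a particle a new parent, and so change its time of birth. We use
two properties of this move, both part of its definition in \citet{CMN}. The new time of birth lies in the
same strip as the old one, and the move is applied only to particles which outlive that strip.

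\begin{thm}\label{th:Gibbs}
Assume (J) and (O). In each of the following cases, the total variation distance between $\pi$ and the law of
the output, given the data, tends to $1$ in probability.
\begin{enumerate}
\item[(a)] The algorithm is a sojourn sampler of cost $o(\tau^\alpha)$.
\item[(b)] The algorithm is a sojourn sampler which may also make any number of the ancestor sampling moves of
PTGAS-ct, and its cost is $o((\tau/\log\tau)^\alpha)$. The synchronisation times are arbitrary and may depend
on $\tau$, but they are non-random and the same in all iterations.
\end{enumerate}
\end{thm}

The proof is in the Appendix. We make no claim about strips which change between iterations or which are
fitted to random data.

\section{A Two-State Example}\label{sec:Ex}

Let $\Xi$ start uniformly in $\{0,1\}$ and switch at rate $q$. At integer times its state is observed with
error probability $\delta\in\,]0,1/2]$. Let $Q$ be the generator.

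\subsection{Constant observations}

Suppose that all the observations equal $0$. For either initial state, the norming constant for the horizon
$n$ is within constant factors of $\varrho^n$, where $\varrho$ is the largest eigenvalue of
$\mathrm{diag}(1-\delta,\delta)\,\e^{Q}$. Hence $\kappa_1\geq\kappa_0$ and
\[
 \alpha=q/\kappa_0,\qquad\kappa_0=q+\log\varrho-\log(1-\delta).
\]
The matrix has positive determinant, so $\varrho$ is less than its trace $(1+\e^{-2q})/2$. Therefore
\begin{equation}\label{eq:Cosh}
 \kappa_0\leq\log\cosh q-\log(1-\delta)\leq q^2/2-\log(1-\delta).
\end{equation}
The exponent $\alpha$ is continuous in $\delta$. It equals $1$ at $\delta=1/2$, and its lower limit as
$\delta\to0$ is at least $2/q$. Consequently \emph{every value $\alpha\geq1$ occurs}.

The proof of Theorem~\ref{th:Alpha} shows that $D$ is of order $\tau$, $\tau\log\tau$ and $\tau^{\alpha/2}$ for
$\alpha<2$, $\alpha=2$ and $\alpha>2$, respectively. So here the optimal cost is of order $D^2$ if
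$\alpha\neq2$, and $D^2/\log D$ if $\alpha=2$. The logarithmic gap in Theorem~\ref{th:D} cannot be closed from
either side.

\begin{rem}[Variance is misleading]\label{rem:Var}
Let $E$ be the event that the path stays at $0$ throughout. It has prior probability $\e^{-q\tau}/2$, and
$\pi(E)$ is of order $\e^{-\kappa_0\tau}$. Counting only the children of the root which realise $E$, we obtain
for any rule of cost at most $B$
\[
 \Ex(\hZ/z)^2\geq2\e^{q\tau}\pi(E)^2\,\Ex[1/\mu^0]\geq{\rm const}\cdot\e^{(q-2\kappa_0)\tau}/B.
\]
If $\alpha>2$, a bounded relative variance thus requires an exponential cost, although any budget much larger
than $\tau^\alpha$ allows $\hZ/z\to1$.
\end{rem}

\subsection{Observations generated with another jump rate}

Now let the data come from the same model with switching rate $q^*$ in place of $q$. The first $n$
observations all equal $0$ with probability at least $\frac12\e^{-q^*n}(1-\delta)^n$. Restricting the
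expectation in \eqref{eq:Alpha} to this event and using \eqref{eq:Cosh}, we get
\[
 \alpha\geq\frac{q}{q^*+q^2/2-2\log(1-\delta)}.
\]
If $q^2$ and $\delta$ are small compared with $q^*$, this bound is close to $q/q^*$, the factor by which the
rate is overestimated. For $q=0.1$, $q^*=0.01$ and $\delta=0.001$ it gives $\alpha>5.8$. So with $\tau^{5.8}$
particles in total, the acceptance rate of PTMH tends to zero under every choice of intensities.

\appendix

\section{Proofs}

Assume (J). The letters $c$ and $C$ denote positive constants which may change from line to line. They depend
only on the prior, on $c_\ell$ and, under (O), on the law of the observations. We write $f\asymp g$ if
$cg\leq f\leq Cg$. Jumps include virtual ones.

\subsection{Properties of the posterior}

Let $v(y,t)=\Ep[\ell(\Xi_{[t,\tau]})\mid\Xi(t)=y]$, so that $h(y,t)=\sum_wP(y,w)v(w,t)$ for $t\leq\tau$. Let
$S_a(\eta)=\pi(H_k\geq\eta\mid a_{k-1}=a)$.

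\begin{lem}\label{lem:MJP}
There is a constant $C_0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] $v(w,t)\leq C_0v(y,t)$ for all $w,y,t$. Given the past, the posterior law of the path on a time
interval of length at most $2$ has a density $\asymp1$ with respect to its prior law.
\item[(ii)] Under $\pi$ the process is Markov, and its jump rate in state $y$ at time $t$ is
$q_yh(y,t)/v(y,t)\in[q_y/C_0,C_0q_y]$. In particular $\Ex_\pi M\leq1+C\tau$, and $\pi(M\geq c\tau)\to1$
uniformly in the data.
\item[(iii)] For every non-terminal $a$ and $\eta\geq0$,
\[
 K_a\big[r(a,\cdot)^2\Ind(H\leq\eta)\big]\leq C\sum_{j=0}^{\lfloor\eta\rfloor}\e^{j}S_a(j)^2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $\tau-t<1$ then $v(y,t)\asymp1$. Otherwise $v(y,t)\asymp\sum_wv(w,t+1)$, because all the prior transition
probabilities over a unit of time are positive. The density in question, on $[s,t]$, is
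$\ell(\xi_{[s,t[})v(\xi(t),t)/v(\xi(s),s)$. The denominator is the prior mean of the numerator, and the
numerator varies by a bounded factor.

(ii) The Markov property follows from the multiplicativity of the likelihood. Let $a=(x,t)$ and $b=(y,t')$ with
$t<t'\leq\tau$. By the lack of memory of the exponential law,
\begin{equation}\label{eq:Surv}
 \pi(X_k=y,\,T_k>t'\mid a_{k-1}=a)=P(x,y)\,\e^{-H(a,b)}\ell(a,b)\,v(y,t')/h(a).
\end{equation}
The posterior density of $(X_k,T_k)$ at $b$ is the same expression with $q_yh(y,t')$ in place of $v(y,t')$. The
ratio of the two is the jump rate. The bounds on $M$ follow by comparison with Poisson processes.

(iii) The left-hand side of \eqref{eq:Surv} is at most $S_a(H(a,b))$. By (i), if $P(x,y)>0$ then
\[
 r(a,b)\leq C\e^{H(a,b)}S_a(H(a,b)).
\]
This is also true for terminal $b$, since then
$\pi(X_k=y,\,T_k>\tau\mid a_{k-1}=a)=P(x,y)\e^{-H(a,b)}r(a,b)$. Split the integral according to
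$j\leq H<j+1$ and use \eqref{eq:Exp}.
\end{proof}

\subsection{Proof of Theorem \ref{th:D}(b)}

Put $\eta=2\log d$. By Lemma~\ref{lem:MJP}(iii),
\[
 \big(K_a[r^2\Ind(H\leq\eta)]\big)^{1/2}\leq C\sum_{j=0}^{\lfloor\eta\rfloor}\e^{j/2}S_a(j)
 \leq C\,\Ex_\pi\big[\min(\e^{H_k/2},d)\mid a_{k-1}=a\big].
\]
Let $u\in\U_B$ and $D_k=\sum_{j\leq k}\e^{H_j/2}$. We have
\[
 1-\prod_{k=1}^M(1-u_k)\leq\Ind(D>d)+\sum_{k=1}^M\Ind(D_{k-1}\leq d)\,u_k\Ind(H_k\leq\eta).
\]
Condition the $k$th term on $a_{0:k-1}$ and apply the Cauchy--Schwarz inequality in $L^2(K(a_{k-1},\cdot))$. The
posterior mean of the sum is at most
\[
 \frac{C}{\sqrt B}\,\Ex_\pi\sum_{k=1}^M\Ind(D_{k-1}\leq d)\min(\e^{H_k/2},d)\leq\frac{2Cd}{\sqrt B},
\]
because the last non-zero term is at most $d$, and so is the sum of the others. Hence
$\Psi(B)\geq\pi(D\leq d)-Cd/\sqrt B$ for all $B$. Apply Theorem~\ref{th:Dual} with $\eps=d/\sqrt B$.\qed

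\subsection{Proof of Theorem \ref{th:Alpha}}

Let $\PP$ be the joint law of the observations and of a path drawn from their posterior, and let $\EE$ be the
corresponding expectation. For integer $s$, let $\F_s$ be generated by $Y_0,\ldots,Y_{s-1}$ and by the path on
$[0,s]$ with its jump times. An event whose $\PP$-probability tends to $0$ has posterior probability tending
to $0$ in probability.

\begin{lem}\label{lem:Tail}
Under (O), the limits in \eqref{eq:Alpha} exist and $q_x/C_0\leq\kappa_x\leq C_0q_x$. For integers $s,n\geq0$
with $s+n\leq\tau$, on the event $\Xi(s)=x$,
\[
 \PP\big(\text{no jump in }]s,s+n]\mid\F_s\big)\asymp\e^{-\kappa_xn}.
\]
\end{lem}
\begin{proof}
For integers $s\leq t$ put
\[
 Z_{s,t}(x)=\Ep[\ell(\Xi_{[s,t[})\mid\Xi(s)=x],\qquad
 \rho_{s,t}=\frac{\e^{-q_x(t-s)}\prod_{s\leq i<t}\ell(Y_i|x)}{Z_{s,t}(x)}.
\]
Both depend only on $Y_s,\ldots,Y_{t-1}$, and $\rho_{0,n}$ is the posterior probability in \eqref{eq:Alpha}.
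Lemma~\ref{lem:MJP}(i), which holds for every horizon, gives $Z_{s,t}(y)\asymp Z_{s,t}(x)$. Hence for
$s\leq t\leq t'$,
\[
 Z_{s,t'}(x)\asymp Z_{s,t}(x)Z_{t,t'}(x),\qquad\rho_{s,t'}\asymp\rho_{s,t}\,\rho_{t,t'}.
\]
By (O), the numbers $m_n=\Ex\rho_{0,n}$ satisfy $C^{-1}m_nm_{n'}\leq m_{n+n'}\leq Cm_nm_{n'}$. Apply the Fekete
lemma to the submultiplicative sequence $Cm_n$ and to the supermultiplicative sequence $m_n/C$. It shows that
$\kappa_x$ exists and that $m_n\asymp\e^{-\kappa_xn}$. The bounds on $\kappa_x$ follow from
Lemma~\ref{lem:MJP}(ii).

Given all the observations and $\Xi(s)=x$, the probability of no jump in $]s,s+n]$ is
\[
 \rho_{s,s+n}\,Z_{s,s+n}(x)Z_{s+n,\tau}(x)/Z_{s,\tau}(x)\asymp\rho_{s,s+n}.
\]
The posterior density of the path on $[0,s]$ with respect to the prior is
\[
 \ell(\xi_{[0,s[})Z_{s,\tau}(\xi(s))/z\asymp\ell(\xi_{[0,s[})/Z_{0,s}(x),
\]
and the right-hand side does not involve $(Y_i)_{i\geq s}$. Together with (O), this shows that the conditional
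law of $(Y_i)_{i\geq s}$ given $\F_s$ has a density $\asymp1$ with respect to its unconditional law. Therefore
$\EE[\rho_{s,s+n}\mid\F_s]\asymp m_n$.
\end{proof}

If the data come from the model, then under $\PP$ the path has the prior law. Lemma~\ref{lem:Tail} with $s=0$
then gives $\kappa_x=q_x$, so $\alpha=1$.

\paragraph{Upper bounds on the cost.}
A sojourn which spends time at least $n+1$ in $[0,\tau]$ contains an interval $[s,s+n]$ with integer $s$. By
Lemma~\ref{lem:Tail}, and by Lemma~\ref{lem:MJP}(ii) for small $\eta$,
\begin{equation}\label{eq:Count}
 \EE\,\#\{k:H_k\geq\eta\}\leq C\tau\e^{-\eta/\alpha},\qquad\eta\geq0.
\end{equation}
Take $\eta=\alpha\log\tau+w$ with a large fixed $w$. Then $\PP(\max_kH_k\geq\eta)\leq C\e^{-w/\alpha}$ and
\[
 \EE\sum_k\e^{H_k/2}\Ind(H_k<\eta)\leq C\tau\sum_{j=0}^{\lfloor\eta\rfloor}\e^{j(1/2-1/\alpha)}.
\]
So $D/d_\tau$ is bounded in $\PP$-probability, where $d_\tau$ is $\tau$, $\tau\log\tau$ or $\tau^{\alpha/2}$
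according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. If $B_\tau/d_\tau^2\to\infty$, then Theorem~\ref{th:D}(b) with
$d=(B_\tau d_\tau^2)^{1/4}$ gives $A(B_\tau)\to1$.

Now suppose that $\alpha=2$ and the observations are constant, so that $\PP=\pi$. Apply the Markov property at
the first integer time after the start of a sojourn. Lemma~\ref{lem:Tail} then gives $S_a(j)\leq C\e^{-j/2}$
for every $a$. With $\eta=3\log\tau$, Lemma~\ref{lem:MJP}(iii) yields $K_a[r^2\Ind(H\leq\eta)]\leq C\log\tau$.
For $u\in\U_B$, the Cauchy--Schwarz inequality and \eqref{eq:Count} give
\[
 1-\Ex_\pi\prod_k(1-u_k)\leq\pi(\max_kH_k>\eta)+\Ex_\pi\sum_ku_k\Ind(H_k\leq\eta)
 \leq\frac{C}{\sqrt\tau}+C\tau\sqrt{\frac{\log\tau}{B}}.
\]
Hence the optimal cost is at most of order $\tau^2\log\tau$.

\paragraph{Lower bounds on the cost.}
Since $\Psi$ is non-decreasing, we may assume that $B=B_\tau\to\infty$. The constant $u=B^{-1/2}$ gives
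$\Psi(B)\leq\Ex_\pi\e^{-M/\sqrt B}$. By Lemma~\ref{lem:MJP}(ii), the optimal cost is therefore at least of order
$\tau^2$. This step does not use (O).

Fix a state $x$ with $q_x/\kappa_x=\alpha$ and write $q=q_x$, $\kappa=\kappa_x$. For $n\geq1$, let $N_n$ be the
number of sojourns in $x$ which spend time at least $n$ in $[0,\tau]$. Let $E_i$ be the event that there is a
jump in $]i,i+1]$, that $\Xi(i+1)=x$, and that there is no jump in $]i+1,i+1+n]$. By irreducibility,
Lemma~\ref{lem:MJP}(i) and Lemma~\ref{lem:Tail}, $\PP(E_i\mid\F_i)\geq c\e^{-\kappa n}$. The events
$E_i,\ldots,E_{i+n-1}$ are disjoint and belong to $\F_{i+2n}$. Cutting $[0,\tau]$ into blocks of length $2n$, we
see that
\begin{equation}\label{eq:Bin}
 N_n\text{ stochastically dominates }\mathrm{Bin}\big(\lfloor\tau/2n\rfloor,\;cn\e^{-\kappa n}\big).
\end{equation}

By \eqref{eq:Exp}, $u=\Ind(H\geq\log B)$ belongs to $\U_B$. Hence $\Psi(B)\leq\pi(N_n=0)$ for
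$n=\lceil(\log B)/q\rceil$. If $B=o(\tau^\alpha)$, then \eqref{eq:Bin} gives
$\PP(N_n=0)\leq\exp(-c\tau B^{-1/\alpha})\to0$. So the optimal cost is at least of order $\tau^\alpha$.

Finally let $\alpha=2$ and $n_*=\lfloor(\log\tau)/2\kappa\rfloor$. For $1\leq n\leq n_*$, the mean of the
binomial law in \eqref{eq:Bin} is at least $c\sqrt\tau$. By the Chernoff bound, with $\PP$-probability tending
to $1$ we have $N_n\geq c\tau\e^{-\kappa n}$ for all these $n$. Since $\kappa=q/2$, on this event
\[
 D\geq(1-\e^{-q/2})\sum_{n=1}^{n_*}\e^{qn/2}N_n\geq c\tau\log\tau.
\]
By Theorem~\ref{th:D}(a), the optimal cost is at least of order $\tau^2\log\tau$.\qed

\subsection{Proof of Theorem \ref{th:Virtual}}

The model with virtual jumps satisfies (J), so its optimal cost is at least of order $\tau^2$, as shown above.
The function $v$ is unchanged. By Lemma~\ref{lem:MJP}(i) and (ii), the posterior jump rate in state $y$ is at
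least $(\theta+1/C_0)q_y$, while the prior rate is $(1+\theta)q_y$. Therefore, for all data,
\[
 S_a(\eta)\leq\e^{-\eta/\bar\alpha},\qquad\bar\alpha=\frac{1+\theta}{\theta+1/C_0}<1+\frac1\theta.
\]
Since $\Ex_\pi M\leq1+C\tau$, inequality \eqref{eq:Count} holds under $\pi$ with $\bar\alpha$ in place of
$\alpha$. The argument which follows \eqref{eq:Count} gives the upper bounds in (a) and (b).

Under (O), the virtual jumps multiply $\rho_{0,n}$ by $\e^{-\theta q_xn}$. So they replace $\kappa_x$ by
$\kappa_x+\theta q_x$, and $\alpha$ by $(1+\theta)/(\theta+1/\alpha)$. In Section~\ref{sec:Ex} the exponent
$\alpha$ takes every value in $[1,\infty[$. Hence the new exponent takes every value in $[1,1+1/\theta[$, and
Theorem~\ref{th:Alpha}(b) completes the proof.\qed

\subsection{Proof of Theorem \ref{th:Gibbs}}

Keep $x,q,\kappa$ as above and let $B$ be the bound on the cost. Choose $w=w_\tau\to\infty$ so slowly that
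$B'=w(1+B)$ satisfies the same hypothesis as $B$. Put $n=\lceil(\log B')/q\rceil=O(\log\tau)$. The probability
that some draw from $K$ produces a sojourn in $x$ of length at least $n$ is at most $B\e^{-qn}\leq1/w$. In case
(a) we have $\tau\e^{-\kappa n}\to\infty$. By \eqref{eq:Bin}, a posterior path contains such a sojourn with
$\PP$-probability tending to $1$. This proves (a).

For (b), let $\sigma(s)$ be the first synchronisation time strictly after $s$. Define the \emph{protected
length} of a sojourn $[s,t[$ as $t-s$ if $t<\sigma(s)$, and as $(t\wedge\tau)-\sigma(s)$ otherwise. It does not
exceed the length, and ancestor sampling does not change it. So, with probability at least $1-1/w$, the output
has no sojourn in $x$ of protected length at least $n$. We show that a posterior path does have one.

Consider a block $[i,i+2n+3]\subset[0,\tau]$ with integer $i$, and define an event as follows.
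\begin{itemize}
\item If $]i+1,i+n+3]$ contains no synchronisation time, require $E_{i+1}$ and a jump in $]i+n+2,i+n+3]$.
\item If it contains a synchronisation time $\sigma$, require a jump in $]\sigma-1,\sigma[$, and the state $x$
with no jump on $[\sigma,\lceil\sigma\rceil+n]$.
\end{itemize}
In both cases the event belongs to $\F_{i+2n+3}$ and yields a sojourn in $x$ of protected length at least $n$.
It consists of a stay in $x$ for $n$ units between integer times, and of at most two conditions on intervals of
length at most $2$ whose prior probabilities are bounded below. By Lemma~\ref{lem:MJP}(i) and
Lemma~\ref{lem:Tail}, its probability given $\F_i$ is at least $c\e^{-\kappa n}$. The probability that it fails
in all of $\lfloor\tau/(2n+3)\rfloor$ consecutive blocks is at most $\exp(-c\tau\e^{-\kappa n}/n)$. This tends
to $0$, because $B'=o((\tau/\log\tau)^\alpha)$.\qed

\end{document}
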